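\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\osc}{osc}

\title{Resolving the Margin Gap for Exhaustive AdaBoost:\\ The R\"atsch--Warmuth Bound Is Tight and Never Attained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the margin of exhaustive AdaBoost can fall below the maximum margin $\gamma$. R\"atsch and Warmuth proved that it is asymptotically at least $\Upsilon(\gamma)=-\ln(1-\gamma^2)/\ln\frac{1+\gamma}{1-\gamma}$. This bound was known to be tight for a weak learner that may return suboptimal hypotheses. We show that it is also tight when the best hypothesis is selected in every round: for all rational $\gamma\in(0,1)$ and $\theta\in(\Upsilon(\gamma),\gamma]$, there is a data set with maximum margin $\gamma$ on which every margin converges to $\theta$. The worst-case approximation factor is therefore exactly $1/2$. The construction adapts the block product from Wang's counterexample to AdaBoost cycling, with one factor that wins every round and one that carries the maximum margin but is never selected. It uses decision stumps, has no ties, and works on an open set of initial distributions containing the uniform one. It also gives the exact worst-case margin under shrinkage and fixed step sizes, and the exact leading constant in the number of rounds needed to reach a given margin. Finally, an irrational ratio of logarithms shows that no finite data set attains $\Upsilon(\gamma)$.
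\end{abstract}

\section{Introduction}
\label{sec:intro}

AdaBoost~\cite{FS1997} builds a weighted vote of weak hypotheses, and a standard explanation of its performance is that this vote has large margins on the training examples~\cite{SFBL1998}. If the best possible vote has minimum margin $\gamma>0$, then AdaBoost asymptotically achieves at least $\gamma/2$. R\"atsch and Warmuth~\cite{RW2005} sharpened the guarantee to
\[
\Upsilon(\gamma)=\frac{-\ln(1-\gamma^2)}{\ln\bigl((1+\gamma)/(1-\gamma)\bigr)}
\]
and drew attention to the gap between $\Upsilon(\gamma)$ and $\gamma$. Rudin, Schapire, and Daubechies~\cite{RSD2007} showed that the guarantee is tight if the weak learner may return any hypothesis with edge at least $\gamma$.

This leaves open the case of \emph{exhaustive} (or \emph{optimal}) AdaBoost, which selects a hypothesis of maximal edge in every round, as is usual with decision stumps. Rudin, Daubechies, and Schapire~\cite{RDS2004} proved that even this version can miss the maximum margin. In their example it reaches $1/3$ when $\gamma=3/8$, a loss of one ninth, whereas the guarantee is only $\Upsilon(3/8)\approx0.192$. Does exhaustive selection guarantee a margin better than $\Upsilon(\gamma)$?

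\paragraph{The mathematical result.}
We show that no better function of $\gamma$ can be guaranteed, at any value of $\gamma$. The difficulty is that a bad instance has to meet two opposing requirements. Its hypothesis class must be rich enough to offer edge $\gamma$ under every distribution. Yet along the trajectory, even the best hypothesis must almost always have edge barely above $\gamma$.

We assign these requirements to different factors of a block product. Wang~\cite{Wang2026} used this product to disprove the conjecture that AdaBoost always cycles. In it, the factor with the larger edge is updated and the other keeps its state exactly. We place one factor at its hardest distribution, where its edges all equal $\gamma$. The other factor is a \emph{clock}, whose hypotheses are selected in cyclic order with an edge slightly above $\gamma$. The clock wins every round, so the hypotheses that achieve the maximum margin are never used.

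We prove four results:
\begin{enumerate}
\item The worst-case asymptotic margin of exhaustive AdaBoost is $\Upsilon(\gamma)$. A corresponding formula holds for a class of step rules that includes shrinkage and fixed steps (Theorem~\ref{thm:main} and Corollary~\ref{cor:worst}).
\item The classical bound on the number of rounds needed to reach a given margin, including zero training error, has the correct leading constant under exhaustive selection (Theorem~\ref{thm:rounds}).
\item A loss of nearly half the margin occurs with high probability on independent samples of size polynomial in $1/\gamma$ (Theorem~\ref{thm:sample}).
\item For a fixed number of examples, the bound $\Upsilon(\gamma)$ can be strictly improved (Theorem~\ref{thm:strict}).
\end{enumerate}

\section{Related work}
\label{sec:related}

The closest results are those of~\cite{RDS2004} and~\cite{RSD2007}. The first paper computes the limiting margin on cycles of AdaBoost. Among its examples are matrices in which each hypothesis errs on one point, and these are the simplest of our clocks. The second proves that edges confined to $[\bar\gamma,\bar\gamma+\sigma]$ give an asymptotic margin in $[\Upsilon(\bar\gamma),\Upsilon(\bar\gamma+\sigma)]$, and realizes such edges with a non-exhaustive weak learner. It also shows that on a cycle with constant edge, all support vectors are misclassified equally often. This motivates our choice of clock, in which every example is misclassified by the same number of hypotheses.

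\subsection{Block products and cycling}
Wang~\cite{Wang2026} observed that a block product preserves product distributions, and that its maximum margin is the larger of the margins of its factors. His two factors have the same margin and the same limiting edge at the moments when they compete. Both advance infinitely often, and an irrational ratio of logarithms rules out a periodic schedule. We take the product and these two properties from his work, but choose factors whose edges and margins are ordered in opposite ways. The additional ingredient is a family of stable clocks whose edges are dense in $(0,1)$. Our proof of Theorem~\ref{thm:strict} also follows his use of multiplicative independence as an obstruction, here applied to $1+\gamma$ and $1-\gamma$.

\subsection{Step sizes and iteration bounds}
Several modifications of the step size improve the margin. They include arc-gv~\cite{Breiman1999}, AdaBoost$_\rho$ and AdaBoost$^*$~\cite{RW2005}, and the smooth-margin algorithms of~\cite{RSD2007}. Telgarsky~\cite{Telgarsky2013} proved margin guarantees under shrinkage that tend to $\gamma$ as the shrinkage factor tends to zero. The lower bound on the margin in Lemma~\ref{lem:potential} is the standard potential argument behind these results, in the integral form of~\cite[Eq.~(4.2)]{RSD2007}. Our contribution is the matching instances.

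Lower bounds of order $\gamma^{-2}\ln m$ on the number of rounds are classical. Freund~\cite{Freund1995} proved them for an adversarial weak learner, and Klein and Young~\cite{KY2015} proved related bounds, up to constant factors, for exact optimization oracles. Theorem~\ref{thm:rounds} identifies the leading constant for exhaustive AdaBoost at each fixed $\gamma$.

\section{The AdaBoost margin problem and main results}
\label{sec:main}

Let $M\in\{-1,+1\}^{m\times N}$, where $M_{ij}=+1$ means that hypothesis $j$ is correct on example $i$. By the minimax theorem, its \emph{maximum margin} is
\[
\gamma(M)=\max_{\lambda\in\Delta^{N-1}}\min_i(M\lambda)_i
=\min_{D\in\Delta^{m-1}}\max_j(D^\top M)_j .
\]
This is the value of a rational linear program, so only rational $\gamma$ occur. We consider $0<\gamma<1$.

The algorithm starts from $\lambda_0=0$ and a positive distribution $D_0$, which is uniform unless stated otherwise. In round $t$ it forms $D_t(i)\propto D_0(i)e^{-(M\lambda_t)_i}$ and selects a column $j_t$ whose \emph{edge} $r_t=(D_t^\top M)_{j_t}$ is maximal. Thus $\gamma\le r_t<1$. It then sets
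\[
\lambda_{t+1}=\lambda_t+\alpha_t\mathbf e_{j_t},\qquad \alpha_t=\varphi(\artanh r_t).
\]
AdaBoost is the case $\varphi(a)=a$. The margin of example $i$ is $(M\lambda_t)_i/\|\lambda_t\|_1$, and $\mu_t$ denotes the minimum over $i$.

Put $a_\gamma=\artanh\gamma$. A step rule $\varphi$ on $[a_\gamma,\infty)$ is \emph{admissible} if $0<\varphi(a)\le a$ and both $\varphi(a)$ and $a-\varphi(a)$ are nondecreasing. For $\gamma\le r<1$, define
\begin{equation}\label{eq:upsilon}
\Upsilon_\varphi(r)=\frac1{\varphi(a)}\int_{a-\varphi(a)}^{a}\tanh u\,du,
\qquad a=\artanh r .
\end{equation}
For AdaBoost, $\Upsilon_\varphi=\Upsilon$. Table~\ref{tab:rules} lists other examples.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$ be rational, let $\varphi$ be admissible, and let $\theta$ be rational with $\Upsilon_\varphi(\gamma)<\theta\le\gamma$. There is a sign matrix $M$ with $\gamma(M)=\gamma$ on which, under exhaustive selection from the uniform distribution, the margin of every example converges to $\theta$.

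The matrix represents all decision stumps on a data set with binary features. In every round, the selected edge exceeds all other edges by at least a fixed positive constant. The same conclusions hold for every $D_0$ in an open neighborhood of the uniform distribution in $\Delta^{m-1}$.
\end{theorem}

\begin{corollary}\label{cor:worst}
For every rational $\gamma\in(0,1)$ and admissible $\varphi$, exhaustive selection satisfies
\[
\inf_{M:\ \gamma(M)=\gamma}\ \liminf_{t\to\infty}\mu_t=\Upsilon_\varphi(\gamma).
\]
The largest constant $c$ such that exhaustive AdaBoost always satisfies $\liminf_t\mu_t\ge c\,\gamma(M)$ is $c=1/2$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Admissible step rules and their worst-case margins under exhaustive selection.}
\label{tab:rules}
\smallskip
{\small
\begin{tabular}{lll}
\toprule
Rule & $\varphi(a)$ & $\Upsilon_\varphi(\gamma)$\\
\midrule
AdaBoost & $a$ & $\Upsilon(\gamma)=\gamma/2+O(\gamma^3)$\\
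Shrinkage, $0<\nu\le1$ & $\nu a$ & $(1-\nu/2)\gamma+O(\gamma^3)$\\
Fixed step, $0<\varepsilon\le a_\gamma$ & $\varepsilon$ & $\gamma-\varepsilon(1-\gamma^2)/2+O(\varepsilon^2)$\\
AdaBoost$_\rho$, $0\le\rho<\gamma$ & $a-\artanh\rho$ & $\frac12\ln\frac{1-\rho^2}{1-\gamma^2}\big/(a_\gamma-\artanh\rho)$\\
\bottomrule
\end{tabular}}
\end{table}

Every margin below $\Upsilon_\varphi(\gamma)$ is reached in finite time. The next theorem determines how long this can take.

\begin{theorem}\label{thm:rounds}
Fix a rational $\gamma\in(0,1)$, an admissible $\varphi$, and $0\le\tau<\Upsilon_\varphi(\gamma)$. Let $T(m)$ be the largest value of $\min\{t\ge1:\mu_t>\tau\}$ over all exhaustive runs from the uniform distribution on matrices with $m$ rows and maximum margin $\gamma$. Then
\[
\lim_{m\to\infty}\frac{T(m)}{\ln m}=\frac1{\varphi(a_\gamma)\,(\Upsilon_\varphi(\gamma)-\tau)} .
\]
In particular, exhaustive AdaBoost needs $(2+o(1))\ln m/\ln\frac1{1-\gamma^2}$ rounds in the worst case to make all margins positive.
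\end{theorem}

\begin{theorem}\label{thm:sample}
There is an absolute constant $K$ such that, for every sufficiently large odd $L$, some distribution on labeled examples with $2L+1$ binary features has the following properties. A vote of decision stumps has margin $2/(L+1)$ on its entire support. For $m\ge KL^7\ln L$ independent examples, with probability at least $1-e^{-L}$, every margin of exhaustive AdaBoost with decision stumps converges to $1/L$.
\end{theorem}

\begin{theorem}\label{thm:strict}
For every rational $\gamma\in(0,1)$ and every $m$, there is $c(m,\gamma)>0$ such that AdaBoost satisfies
\[
\liminf_{t\to\infty}\mu_t\ge\Upsilon(\gamma)+c(m,\gamma)
\]
on every matrix with $m$ rows and maximum margin $\gamma$. This holds for every positive $D_0$ and every selection rule, exhaustive or not, whose edges are at least $\gamma$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:strict} together show that a rational number $\theta$ is the limiting margin of exhaustive AdaBoost on some matrix with maximum margin $\gamma$ if and only if $\Upsilon(\gamma)<\theta\le\gamma$. Section~\ref{sec:architecture} explains the argument, and Appendix~\ref{app:proof} contains the proofs.

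\section{Proof architecture}
\label{sec:architecture}

A factor of a block product is selected according to its current edge, but it contributes to the maximum margin according to its edge under the hardest distribution. On a cycle of AdaBoost with constant edge $r$, the limiting margin is only $\Upsilon(r)<r$. A factor on such a cycle can therefore keep winning against a factor with a better margin.

\subsection{The gadgets and a small example}
The block product $A\boxplus B$ has one row for each pair of rows of $A$ and $B$, obtained by concatenating them. Under a product distribution, an update on a column of $A$ leaves every edge of $B$ unchanged.

Let $A$ be $3\times3$ and $B$ be $5\times5$, each with $-1$ on the diagonal and $+1$ elsewhere. Their maximum margins are $1/3$ and $3/5$, and the product has maximum margin $3/5$. Start AdaBoost with weights $(3,5,8)/16$ on $A$ and uniform weights on $B$. After duplicating rows, this is the uniform distribution on 80 examples.

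Up to normalization, an update in $A$ replaces its smallest weight by the sum of the other two. The weights are therefore consecutive Fibonacci numbers, and the selected edges are $5/8,\ 8/13,\ 13/21,\dots$. All are at least $8/13$, while every edge of $B$ stays at $3/5<8/13$. Hence $B$ is never selected. The three weights of $A$ have bounded ratios, so its three coefficients have bounded differences and every margin converges to $1/3$. This $80\times8$ example is already close to the bound $\Upsilon(3/5)\approx0.322$.

\subsection{Clocks with every rational margin}
To approach the bound at every $\gamma$, we replace $A$ by the matrix whose rows are all sign vectors of length $L$ with exactly $k$ negative entries. Its maximum margin is $\theta=1-2k/L$. The relevant distributions are described by one parameter per column, and the column with the smallest parameter has the largest edge. When the parameters form a suitable arithmetic progression, each update moves the smallest one to the top. The resulting orbit has a constant edge $r_*$ with $\Upsilon_\varphi(r_*)=\theta$ (Lemma~\ref{lem:orbit}). Thus $r_*>\gamma$ precisely when $\theta>\Upsilon_\varphi(\gamma)$.

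\subsection{Locking for all time}
Near this orbit, each update replaces one parameter deviation by a convex combination of deviations. Newton's inequalities give a positive lower bound on the averaging weights, which allows a small error in every round without accumulation (Lemma~\ref{lem:lock}).

We use this tolerance in three ways. Rounding the initial weights gives the uniform start and its open neighborhood. Adding a single harder example, which takes order $\ln m$ rounds to gain appreciable weight, gives Theorem~\ref{thm:rounds}. Replacing the weights by an empirical distribution gives Theorem~\ref{thm:sample}.

\subsection{Irrationality and strictness of the bound}
A margin arbitrarily close to $\Upsilon(\gamma)$ on $m$ examples would give, by compactness, an infinite trajectory with edge exactly $\gamma$. Every power of $1+\gamma$ would then be a fixed weighted sum of $m$ powers of $(1+\gamma)/(1-\gamma)$. For rational $\gamma$ these two numbers have an irrational logarithmic ratio. This would make a closed countable set dense in $(0,\infty)$, which is impossible (Lemma~\ref{lem:noconstant}).

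\section{Discussion}
\label{sec:discussion}

\subsection{Implications for boosting theory}
In terms of $\gamma$ alone, exhaustive selection has the same worst-case margin as a weak learner that only promises edge $\gamma$. Shrinkage reduces the loss, but no fixed shrinkage factor or fixed step in Table~\ref{tab:rules} removes it.

It has been argued that the whole margin distribution matters more than its minimum~\cite{ReyzinSchapire2006}. In our instances, AdaBoost gives every example the limiting margin $\theta$, while another vote of stumps gives every example margin $\gamma$. The factor of two is therefore also lost in the mean margin and at every quantile.

\paragraph{Scope.}
These are worst-case statements about margins, and they do not imply a loss in test accuracy. We have not determined the best constant $c(m,\gamma)$, and the exponent in Theorem~\ref{thm:sample} is not optimized. The proofs use exponential weights and steps that depend only on the current edge. They do not cover the logistic loss, or rules such as arc-gv that use the history of the run.

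\appendix

\section{Full technical proof}
\label{app:proof}

For a vector $x$, write $\osc x=\max_jx_j-\min_jx_j$. The \emph{score} of a column is the inverse hyperbolic tangent of its edge. It equals $\frac12\ln(W_+/W_-)$, where $W_\pm$ is the weight of the rows on which the column is $\pm1$. Since $\tanh$ is 1-Lipschitz, two edges differ by no more than their scores do.

\subsection{The margin as an average over edges}

Formula~\eqref{eq:upsilon} can be written as
\[
\Upsilon_\varphi(r)=\int_0^1\tanh\bigl((1-v)(a-\varphi(a))+va\bigr)\,dv .
\]
An admissible $\varphi$ is 1-Lipschitz. It follows that $\Upsilon_\varphi$ is continuous and strictly increasing, that $0<\Upsilon_\varphi(r)<r$, and that $\Upsilon_\varphi(r)\to1$ as $r\to1$. With $\alpha=\varphi(a)$, integration gives
\begin{equation}\label{eq:normalizer}
\cosh\alpha-r\sinh\alpha=\frac{\cosh(a-\alpha)}{\cosh a}=e^{-\alpha\Upsilon_\varphi(r)} .
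\end{equation}

\begin{lemma}[Potential bound]\label{lem:potential}
Suppose $\gamma\le r_t<1$ for all $t$, and let $d=\min_iD_0(i)>0$. Then
\begin{equation}\label{eq:potential}
\min_i(M\lambda_T)_i\ge\sum_{t<T}\alpha_t\Upsilon_\varphi(r_t)-\ln\frac1d .
\end{equation}
Consequently $\liminf_T\mu_T\ge\Upsilon_\varphi(\gamma)$.
\end{lemma}

\begin{proof}
Let $F_t=\sum_iD_0(i)e^{-(M\lambda_t)_i}$. Then $F_0=1$ and $F_{t+1}/F_t=\cosh\alpha_t-r_t\sinh\alpha_t$. Combining~\eqref{eq:normalizer} with $F_T\ge d\,e^{-\min_i(M\lambda_T)_i}$ proves~\eqref{eq:potential}. Now divide by $\|\lambda_T\|_1=\sum_{t<T}\alpha_t\ge T\varphi(a_\gamma)$ and use the monotonicity of $\Upsilon_\varphi$.
\end{proof}

\subsection{The gadgets, the product system, and its margin}
\label{app:gadgets}

Fix $\gamma,\varphi,\theta$ as in Theorem~\ref{thm:main}. Choose positive integers with
\[
\theta=1-\frac{2k}L,\qquad \gamma=1-\frac{2p}q .
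\]
Since $0<\theta<1$, we have $1\le k<L/2$. Identify $\Z_L$ with $\{0,\dots,L-1\}$.

The clock $A$ has a row for each $k$-element subset $S\subset\Z_L$ and a column for each $j\in\Z_L$, with $A_{Sj}=-1$ exactly when $j\in S$. The frozen gadget $B$ is a $q\times q$ circulant sign matrix with $p$ negative entries in each row and column.

The matrix $M_0$ has a row for each triple $(S,i,y)$, where $i$ is a row of $B$ and $y\in\{-1,+1\}$. Its columns are
\[
A_j(S,i,y)=A_{Sj},\qquad B_l(S,i,y)=B_{il},\qquad Y(S,i,y)=y,
\]
together with their negatives. Associate with $(S,i,y)$ the example with label $y$ and the $L+q$ binary features $yA_{Sj}$ and $yB_{il}$. A decision stump on these features is a signed feature or a constant. Multiplying its prediction by the label gives exactly the columns of $M_0$.

\begin{lemma}[Margin]\label{lem:margin}
We have $\gamma(M_0)=\gamma$, and the same holds after duplicating rows.
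\end{lemma}

\begin{proof}
The uniform vote of the columns $B_l$ has margin $\gamma$ on every row. Under the uniform distribution on the rows of $M_0$, the edges are $\pm\theta$, $\pm\gamma$, and $0$, all at most $\gamma$. Duplicating rows does not change the minimum margin of any vote.
\end{proof}

\subsection{Exact coordinates for the clock}

For $x\in\R^{L}$, define a distribution on the rows of $A$ by
\[
\pi_x(S)\propto\exp\Bigl(2\sum_{j\in S}x_j\Bigr).
\]
A step of size $\alpha$ on column $j$ sends $\pi_x$ to $\pi_{x+\alpha\mathbf e_j}$. Let $R_j(x)=1-2\pi_x(j\in S)$ be the edge of that column, and let $a_j(x)=\artanh R_j(x)$ be its score.

Write $u_j=e^{2x_j}$, and let $E_n$ be the $n$th elementary symmetric polynomial, with $E_0=1$ and $E_{-1}=0$. If $u_{-j}$ omits the coordinate $j$, then
\begin{equation}\label{eq:score}
a_j(x)=\Psi_j(x)-x_j,\qquad \Psi_j(x)=\frac12\ln\frac{E_k(u_{-j})}{E_{k-1}(u_{-j})} .
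\end{equation}
The function $\Psi_j$ does not depend on $x_j$. Adding a constant to all coordinates adds that constant to $\Psi_j$, so its partial derivatives sum to one.

\begin{lemma}[Averaging weights and edge gaps]\label{lem:clock}
Suppose $\osc x\le s$, and put $\beta=e^{2s}$. For distinct $j,l\in\Z_L$,
\begin{equation}\label{eq:derivative}
\frac{\partial\Psi_j}{\partial x_l}(x)\ge\kappa:=\frac1{2\beta^2L} .
\end{equation}
If in addition $x_l\ge x_j$, then
\begin{equation}\label{eq:gap}
R_j(x)-R_l(x)\ge\frac{2k}{\beta^2L}\,(x_l-x_j).
\end{equation}
\end{lemma}

\begin{proof}
Consider a random $h$-element subset $S$ of any $n$ of the indices, with probability proportional to $\prod_{i\in S}u_i$. Exchanging two indices $i,l$ gives
\begin{equation}\label{eq:swap}
\Pr(i\in S,\ l\notin S)=\frac{u_i}{u_l}\Pr(l\in S,\ i\notin S).
\end{equation}
All ratios $u_i/u_l$ lie in $[1/\beta,\beta]$. Hence $\Pr(i\in S)\le\beta\Pr(l\in S)$ and $\Pr(i\notin S)\le\beta\Pr(l\notin S)$. Summing over $i$ yields
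\begin{equation}\label{eq:inclusion}
\Pr(l\in S)\ge\frac h{\beta n},\qquad \Pr(l\notin S)\ge\frac{n-h}{\beta n}.
\end{equation}

Let $v$ consist of the $L-2$ coordinates of $u$ other than $j$ and $l$. Newton's inequalities~\cite{HLP} state that $E_h(v)/\binom{L-2}h$ is log-concave in $h$. They imply
\[
E_k(v)E_{k-2}(v)\le(1-1/k)E_{k-1}(v)^2,
\]
which is also true for $k=1$. Using $E_h(u_{-j})=E_h(v)+u_lE_{h-1}(v)$, we obtain
\[
\frac{\partial\Psi_j}{\partial x_l}
=\frac{u_l\bigl(E_{k-1}(v)^2-E_k(v)E_{k-2}(v)\bigr)}{E_k(u_{-j})E_{k-1}(u_{-j})}
\ge\frac1k\cdot\frac{u_lE_{k-1}(v)}{E_k(u_{-j})}\cdot\frac{E_{k-1}(v)}{E_{k-1}(u_{-j})}.
\]
On the $L-1$ indices other than $j$, the last two factors are $\Pr(l\in S)$ for $h=k$ and $\Pr(l\notin S)$ for $h=k-1$. By~\eqref{eq:inclusion} and $k<L/2$, they are at least $k/(\beta L)$ and $1/(2\beta)$. This proves~\eqref{eq:derivative}.

For the gap, \eqref{eq:swap} gives
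\[
R_j(x)-R_l(x)=2\bigl(e^{2(x_l-x_j)}-1\bigr)\,\pi_x(j\in S,\ l\notin S).
\]
By~\eqref{eq:inclusion}, $\pi_x(j\in S)\ge k/(\beta L)$ and $\pi_x(l\notin S\mid j\in S)\ge1/(2\beta)$. The inequality $e^w-1\ge w$ now proves~\eqref{eq:gap}.
\end{proof}

\subsection{Exact periodic orbit}

Since $\Upsilon_\varphi(\gamma)<\theta<1$, there is a unique $r_*\in(\gamma,1)$ with $\Upsilon_\varphi(r_*)=\theta$. From now on, put
\[
a_*=\artanh r_*,\qquad s=\varphi(a_*),\qquad x^*=\frac sL\,(0,1,\dots,L-1),
\]
and take $\beta$ and $\kappa$ from Lemma~\ref{lem:clock} with this $s$. Define
\[
\lambda_t^*=s\sum_{n<t}\mathbf e_{n\bmod L},\qquad x^*(t)=x^*+\lambda_t^* .
\]
By induction on $t$, coordinate $(t+i)\bmod L$ of $x^*(t)$ equals $s(t+i)/L$ for $0\le i<L$. Thus $x^*(t)$ is a cyclic permutation of $x^*$ plus a constant, and $\osc x^*(t)=s-s/L$.

\begin{lemma}[Constant edge]\label{lem:orbit}
At $x^*(t)$, column $t\bmod L$ has edge $r_*$, and all clock columns have scores in $[0,a_*]$.
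\end{lemma}

\begin{proof}
By symmetry, the edge $r$ of column $t\bmod L$ at $x^*(t)$ does not depend on $t$. Consider the normalizing sum $Z(x)=\sum_S\exp(2\sum_{j\in S}x_j)$. Since $x^*(1)$ is a permutation of $x^*$ plus the constant $s/L$, the ratio $Z(x^*(1))/Z(x^*)$ equals $e^{2sk/L}$. Since $x^*(1)=x^*+s\mathbf e_0$, it also equals
\[
\frac{1+r}2+\frac{1-r}2e^{2s}=e^s(\cosh s-r\sinh s).
\]
Therefore $\cosh s-r\sinh s=e^{-s\theta}$. By~\eqref{eq:normalizer}, $r_*$ satisfies the same linear equation, so $r=r_*$.

By~\eqref{eq:gap}, larger coordinates have smaller scores. At $x^*(1)$ the largest score is therefore $a_*$, and the smallest belongs to column $0$. By~\eqref{eq:score}, the latter is $a_*-s\ge0$. Symmetry gives the claim for all $t$.
\end{proof}

\subsection{Locking with errors in every round}

Let $P$ be the distribution on the rows of $M_0$ under which $S\sim\pi_{x^*}$, the index $i$ and sign $y$ are uniform, and the three are independent. We regard a coefficient vector supported on the columns $A_j$ as an element $\lambda\in\R^L$. Reweighting $P$ by $e^{-M_0\lambda}$ changes the law of $S$ to $\pi_{x^*+\lambda}$ and leaves $i$ and $y$ uniform and independent. This is the product invariance of~\cite{Wang2026}.

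Call the resulting edges and scores the \emph{ideal} ones at $\lambda$. The ideal edges of $\pm A_j$, $\pm B_l$, and $\pm Y$ are $\pm R_j(x^*+\lambda)$, $\pm\gamma$, and $0$. Define the positive constants
\begin{equation}\label{eq:constants}
\zeta=\min\Bigl\{\frac s{2L},\frac{r_*-\gamma}4\Bigr\},\qquad
g=\min\Bigl\{\frac{ks}{\beta^2L^2},\frac{r_*-\gamma}2\Bigr\},\qquad
\delta=\min\Bigl\{\frac g4,\kappa\zeta\Bigr\}.
\end{equation}
Note that $\delta\le\zeta$.

Consider a run on any sign matrix whose columns carry the same labels as those of $M_0$. Say that it is \emph{locked at time $t$} if $\lambda_t$ is supported on the columns $A_j$ and $\osc(\lambda_t-\lambda_t^*)\le\zeta$. Every run is locked at time $0$. Since $\osc\lambda_t^*\le s$, a locked run satisfies
\begin{equation}\label{eq:balanced}
\osc\lambda_t\le2s .
\end{equation}

\begin{lemma}[Locking]\label{lem:lock}
Suppose the run is locked at time $t$. Then every ideal score at $\lambda_t$ has absolute value at most $a_*+\zeta$. If every actual score is within $\delta$ of its ideal value, then:
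\begin{enumerate}
\item the edge of $A_{t\bmod L}$ exceeds every other edge by at least $g/2$;
\item $|\alpha_t-s|\le s/L$;
\item the run is locked at time $t+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $j=t\bmod L$, $z=\lambda_t-\lambda_t^*$, and $x=x^*(t)+z$. Every point of the segment from $x^*(t)$ to $x$ has oscillation at most $s$. Integrating the gradient of~\eqref{eq:score} along this segment gives, for each column $l$,
\begin{equation}\label{eq:average}
a_l(x)-a_l(x^*(t))=\sum_{i\ne l}w_{li}z_i-z_l,
\qquad w_{li}\ge\kappa,\quad\sum_{i\ne l}w_{li}=1 .
\end{equation}
The right side has absolute value at most $\zeta$. By Lemma~\ref{lem:orbit}, all scores $a_l(x)$ lie in $[-\zeta,a_*+\zeta]$. Together with $a_\gamma<a_*$, this proves the first assertion.

For $l\ne j$ we have $x_l-x_j\ge s/L-\zeta\ge s/(2L)$, so~\eqref{eq:gap} gives $R_j(x)-R_l(x)\ge g$. Also $R_j(x)\ge r_*-\zeta$. The ideal edges of the columns $-A_l$ are at most $\zeta$, and those of $\pm B_l$ and $\pm Y$ are at most $\gamma$. Each is smaller than $R_j(x)$ by at least $(r_*-\gamma)/2\ge g$. Passing to actual edges reduces these gaps by at most $2\delta\le g/2$. This proves item~1.

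The actual score of $A_j$ is
\[
a=a_*+\sum_{i\ne j}w_{ji}z_i-z_j+\xi,\qquad|\xi|\le\delta .
\]
In particular, $|a-a_*|\le2\zeta$, and hence $\tanh a\ge r_*-2\zeta>\gamma$. Admissibility gives
\[
\alpha_t-s=\varphi(a)-\varphi(a_*)=\sigma(a-a_*)
\]
for some $\sigma\in[0,1]$. Since $2\zeta\le s/L$, item~2 follows.

Only coordinate $j$ of the deviation changes. Its new value is
\[
z_j'=z_j+\alpha_t-s=(1-\sigma)z_j+\sigma b,\qquad b=\sum_{i\ne j}w_{ji}z_i+\xi .
\]
For every $l\ne j$,
\[
|b-z_l|\le(1-w_{jl})\zeta+\delta\le(1-\kappa)\zeta+\kappa\zeta=\zeta .
\]
Since also $|z_j-z_l|\le\zeta$, we get $|z_j'-z_l|\le\zeta$. The other pairwise differences are unchanged, which proves item~3.
\end{proof}

\begin{proposition}[Limiting margins]\label{prop:limit}
Suppose a run is locked at time $t$, and the entries of row $i$ in the columns $A_0,\dots,A_{L-1}$ have average $\theta_i$. Then
\begin{equation}\label{eq:rowmargin}
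\bigl|(M\lambda_t)_i-\theta_i\|\lambda_t\|_1\bigr|\le2sL .
\end{equation}
If the hypotheses of Lemma~\ref{lem:lock} hold in every round, the margin of this row converges to $\theta_i$.
\end{proposition}

\begin{proof}
By~\eqref{eq:balanced}, each of the $L$ coefficients is within $2s$ of $\|\lambda_t\|_1/L$. This proves~\eqref{eq:rowmargin}. Item~2 of Lemma~\ref{lem:lock} gives $\|\lambda_t\|_1\to\infty$.
\end{proof}

\subsection{Uniform start and an open set of initializations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $P$ is strictly positive, there is a rational distribution $Q$ on the rows of $M_0$ with $|\ln(Q/P)|<\delta$ on every row. Form $M$ by duplicating the rows of $M_0$ in proportion to $Q$. It is a decision-stump matrix, and $\gamma(M)=\gamma$ by Lemma~\ref{lem:margin}.

For a distribution $D_0$ on the rows of $M$, let $\bar D_0$ give the total mass of the copies of each row of $M_0$. The condition $|\ln(\bar D_0/P)|<\delta$ defines an open set containing the uniform distribution. Take any positive $D_0$ in this set.

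For every $\lambda\in\R^L$, the unnormalized weights $\bar D_0e^{-M_0\lambda}$ and $Pe^{-M_0\lambda}$ have ratio in $[e^{-\delta},e^\delta]$ on each row. The same is true of their sums over the positive rows and over the negative rows of any column. Thus every actual score is within $\delta$ of its ideal value. By induction, Lemma~\ref{lem:lock} applies in every round and gives the edge gap $g/2$. Every row has clock average $1-2k/L=\theta$, so Proposition~\ref{prop:limit} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Lemma~\ref{lem:potential} bounds the infimum from below. Theorem~\ref{thm:main}, with rational $\theta$ decreasing to $\Upsilon_\varphi(\gamma)$, bounds it from above. For AdaBoost, concavity of $\tanh$ on $[0,\infty)$ gives $\Upsilon(\gamma)\ge\gamma/2$, while $\Upsilon(\gamma)/\gamma\to1/2$ as $\gamma\to0$.
\end{proof}

\subsection{One harder example and the number of rounds}

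\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
By~\eqref{eq:potential} and monotonicity,
\[
\min_i(M\lambda_t)_i-\tau\|\lambda_t\|_1\ge t\,\varphi(a_\gamma)(\Upsilon_\varphi(\gamma)-\tau)-\ln m .
\]
This proves the upper bound on $T(m)$.

For the lower bound, fix a rational $\theta\in(\Upsilon_\varphi(\gamma),\gamma]$ and use the construction of Section~\ref{app:gadgets} with $L\ge4$. Choose an integer $k'\in\{1,\dots,L\}$ such that
\[
\tau':=1-\frac{2k'}L\in\Bigl[\tau-\frac4L,\ \tau-\frac2L\Bigr].
\]
For all large $m$, we can choose $m-1$ copies of rows of $M_0$ whose proportions $Q$ satisfy $|\ln(Q/P)|\le\delta/2$. Call these the main rows. Add one more row $(S',i,y)$, defined by the same formulas, with $S'=\{0,\dots,k'-1\}$ and arbitrary $i,y$. The uniform vote of the columns $B_l$ has margin $\gamma$ on this row too, so the maximum margin is still $\gamma$.

Suppose the run is locked at time $t$. As in the proof of Theorem~\ref{thm:main}, the scores computed on the main rows alone are within $\delta/2$ of the ideal ones. By Lemma~\ref{lem:lock}, they are bounded by $a_*+\zeta+\delta/2$ in absolute value. Both signs of every column therefore carry a fraction of the main weight that is bounded below independently of $m$ and $t$. Hence there is $\varepsilon_0>0$, also independent of $m$ and $t$, such that the extra row changes each score by at most $\delta/2$ whenever its weight is at most $\varepsilon_0$ times the total main weight.

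If Lemma~\ref{lem:lock} has applied in all rounds before $t$, then $\|\lambda_t\|_1\le ts(1+1/L)$. By~\eqref{eq:rowmargin}, the relative weight of the extra row is then at most
\[
\frac1{m-1}\exp\bigl((\theta-\tau')\,ts(1+1/L)+4sL\bigr).
\]
By induction, Lemma~\ref{lem:lock} applies in every round
\[
t\le t_m:=\frac{\ln(m-1)+\ln\varepsilon_0-4sL}{s(1+1/L)(\theta-\tau')} .
\]

In each cycle, the $k'$ errors on the extra row come first. The sum of its first $t$ selected signs is therefore at most $t\tau'$. All steps are within $s/L$ of $s$, so for $1\le t\le t_m$ its unnormalized margin is at most
\[
ts(\tau'+1/L)\le ts(\tau-1/L)\le\tau\,ts(1-1/L)\le\tau\|\lambda_t\|_1 .
\]
Thus $T(m)>t_m$, and
\[
\liminf_{m\to\infty}\frac{T(m)}{\ln m}\ge\frac1{s(1+1/L)(\theta-\tau+4/L)} .
\]
Multiplying $L$ and $k$ by the same integer leaves $\theta$ and $s$ unchanged, so we may let $L\to\infty$. Finally, let $\theta$ decrease to $\Upsilon_\varphi(\gamma)$. Then $r_*\to\gamma$ and $s\to\varphi(a_\gamma)$, which gives the matching bound. For AdaBoost with $\tau=0$, the denominator is $a_\gamma\Upsilon(\gamma)=\frac12\ln\frac1{1-\gamma^2}$.
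\end{proof}

\subsection{Independent samples of polynomial size}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Take $\varphi(a)=a$, $L=2k+1$, $q=L+1$, and $p=k$. Then $\theta=1/L$ and $\gamma=2/(L+1)$. The expansion $\Upsilon(r)=r/2+O(r^3)$ shows that $\Upsilon(\gamma)<\theta\le\gamma$ for large $L$, and that
\[
r_*=\frac2L+O(L^{-3}),\qquad s=\frac2L+O(L^{-3}),\qquad r_*-\gamma=\Theta(L^{-2}).
\]
In~\eqref{eq:constants}, this gives $\zeta,g=\Theta(L^{-2})$ and $\delta=\Theta(L^{-3})$. Draw examples from $P$, using the encoding in Section~\ref{app:gadgets}. There are $L+q=2L+1$ features, and the uniform vote of the $B$-stumps has margin $2/(L+1)$ on the support.

Adding a constant to all clock coefficients does not change the normalized weights, because every set $S$ has $k$ elements. By~\eqref{eq:balanced}, it is enough to control the edges for $\lambda\in[0,2s]^L$. Put $f_\lambda(S)=\exp(2\sum_{j\in S}\lambda_j)$. For large $L$,
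\[
1\le f_\lambda\le e^{4sk}\le H:=e^5,\qquad
|f_\lambda-f_{\lambda'}|\le2kH\|\lambda-\lambda'\|_\infty .
\]
The ideal edge of a column $h$ is $\mathbb E_P[f_\lambda h]/\mathbb E_P[f_\lambda]$. Its actual edge is the same ratio with empirical means.

Let $\eta=\delta/4$. The cube $[0,2s]^L$ has a grid of mesh $\eta/(8kH)$ with $\exp(O(L\ln L))$ points. Fix a grid point $\lambda$, and let $h$ be a column or the constant $1$. By Hoeffding's inequality, the empirical mean of $f_\lambda h$ differs from its expectation by more than $\eta/2$ with probability at most $2\exp(-m\eta^2/(8H^2))$. There are $O(L)$ choices of $h$. For $m\ge KL^7\ln L$ with $K$ large enough, a union bound shows that none of these deviations occurs, with probability at least $1-e^{-L}$.

On this event, the Lipschitz estimate bounds the deviations by $\eta$ on the whole cube. The denominators are at least $1$ and the ratios lie in $[-1,1]$, so actual and ideal edges differ by at most $2\eta=\delta/2$. At a locked time the ideal edges are $O(1/L)$ by Lemma~\ref{lem:lock}, so both kinds of edge lie in $[-1/2,1/2]$. On that interval $\artanh$ is $4/3$-Lipschitz, and the scores differ by at most $\delta$. Lemma~\ref{lem:lock} therefore applies in every round, and Proposition~\ref{prop:limit} gives the limit $1/L$.
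\end{proof}

\subsection{No trajectory with constant rational edge}

For a sign vector $h$ with edge $r\in(-1,1)$, the AdaBoost update is
\begin{equation}\label{eq:update}
D'(i)=\frac{D(i)}{1+rh(i)} .
\end{equation}
This formula also makes sense when some entries of $D$ vanish.

\begin{lemma}[Irrational logarithmic ratio]\label{lem:noconstant}
Let $\gamma\in(0,1)$ be rational. There is no infinite sequence of updates~\eqref{eq:update}, on distributions over a fixed finite set, in which every edge equals $\gamma$.
\end{lemma}

\begin{proof}
Put $b=(1+\gamma)/(1-\gamma)$, so that $1<1+\gamma<b$. We first show that $\ln(1+\gamma)/\ln b$ is irrational. Otherwise $(1+\gamma)^v=b^u$ for integers $0<u<v$. Writing $\gamma=n/d$ in lowest terms gives
\[
(d+n)^{v-u}(d-n)^u=d^v .
\]
The left side is coprime to $d\ge2$, a contradiction.

Suppose such a sequence of updates exists, and let $n_i(t)$ count the errors on point $i$ in the first $t$ rounds. Then $D_t(i)=D_0(i)b^{n_i(t)}(1+\gamma)^{-t}$. Summing over $i$ shows that $(1+\gamma)^t$ belongs to
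\[
\mathcal E=\Bigl\{\sum_iD_0(i)v_i:\ v_i\in\{0\}\cup\{b^l:l\in\Z\}\Bigr\}.
\]
This set is countable. It is also closed, because it is a sum of finitely many closed subsets of $[0,\infty)$: along a convergent sequence of sums, the summands are bounded and have a convergent subsequence. Since $b\mathcal E=\mathcal E$, it contains $(1+\gamma)^tb^l$ for all $t\ge0$ and $l\in\Z$. By irrationality, these numbers are dense in $(0,\infty)$. A closed countable set cannot contain them all.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
We claim that for some $n=n(m,\gamma)$ with $\gamma+1/n<1$, no $n$ consecutive updates on $m$ points have all their edges in $[\gamma,\gamma+1/n]$. Otherwise, choose such a sequence for each large $n$. The simplex is compact and there are finitely many sign vectors. By a diagonal argument, we may assume that the initial distributions converge and that, for each $t$, the $t$th sign vector is eventually constant. The update~\eqref{eq:update} is continuous near edge $\gamma$. In the limit we obtain an infinite sequence with every edge equal to $\gamma$, contrary to Lemma~\ref{lem:noconstant}.

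Now split a run into blocks of $n$ rounds. In each block, the largest edge exceeds $\gamma+1/n$. Its step is the largest in the block, so it accounts for at least $1/n$ of the total step size. Hence, on each block,
\[
\sum_t\alpha_t\Upsilon(r_t)\ge\bigl(\Upsilon(\gamma)+c\bigr)\sum_t\alpha_t,
\qquad c=\frac{\Upsilon(\gamma+1/n)-\Upsilon(\gamma)}n>0 .
\]
In a final incomplete block, only rounds with $r_t\le\gamma+1/n$ can have $\Upsilon(r_t)<\Upsilon(\gamma)+c$. The same inequality therefore holds there up to an additive error of at most $cn\artanh(\gamma+1/n)$. Substituting into~\eqref{eq:potential} and dividing by $\|\lambda_T\|_1\to\infty$ gives $\liminf_T\mu_T\ge\Upsilon(\gamma)+c$.
\end{proof}

\end{document}
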